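\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Optimal Error after an Arbitrary Selection Rule\\ on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrary rule selects a statistic after seeing $n$ i.i.d.\ observations from an unknown distribution on $k$ letters. The empirical mean of the selected statistic can have bias of order $\sqrt{k/n}$. We determine how much of this error is unavoidable when the rule is known. For statistics with bounded second moment, the minimax error has exact order $k^{3/8}/\sqrt n$ when $k\le n$. It has order $(\sqrt k/n)^{1/4}$, up to a logarithmic factor, when $n\le k\le n^2$. Corresponding rates hold for Orlicz functions of at most quadratic growth. In particular, about $\sqrt k$ observations are necessary and sufficient to estimate the probability of any event selected from those same observations. The sample size is fixed, no data are withheld from the rule, and no stability is assumed.
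\end{abstract}

\section{Introduction}

Let $X^n=(X_1,\ldots,X_n)$ be i.i.d.\ from an unknown distribution $P$ on an alphabet of $k\ge2$ letters. Let $f_1,\ldots,f_m$ be real functions on the alphabet, and write $Pf=\sum_xP(x)f(x)$. A \emph{selection rule} computes an index $T\in\{1,\ldots,m\}$ from $X^n$ and an independent random seed. The quantity to be reported is $Pf_T$. Reporting the empirical mean gives the error $Z_T$, where
\[
Z_i=\frac1n\sum_{l=1}^nf_i(X_l)-Pf_i .
\]
Russo and Zou~\cite{RZ} and Jiao, Han and Weissman~\cite{JHWa,JHWb} bounded the bias $\E[Z_T]$ by extending the classical maximal inequalities.

\begin{lemma}[\cite{RZ,JHWb}]\label{lem.soft}
If all $f_i$ take values in $[0,1]$, then $|\E[Z_T]|\le\sqrt{H(T)/(2n)}$, where $H$ is the Shannon entropy. If $\psi$ is an Orlicz function and $\|Z_i\|_\psi\le\sigma$ for all $i$, then $|\E[Z_T]|\le\sigma\psi^{-1}(m)$.
\end{lemma}

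The main result of~\cite{JHWb} sharpens the second bound when $T$ is nearly deterministic. When the candidates are numerous and the rule makes full use of the data, one is left with the following classical estimate. Here and below, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{lemma}\label{lem.classical}
If $Pf_i^2\le1$ for all $i$, then $\E|Z_T|\le\sqrt{k/n}$. Conversely, let the candidates be all indicator functions, and fix an estimator $\hat\theta(X^n,T)$. Then $\E|\hat\theta-Pf_T|\ge c\min\{1,\sqrt{k/n}\}$ for some $P$ and some selection rule.
\end{lemma}

The purpose of a bias bound is to tell us how accurately the selected quantity can be reported. Lemma~\ref{lem.classical} settles this for estimators that ignore how $T$ was obtained. But the rule is often a program that can be run again. We therefore study
\begin{align}\label{eq.risk}
\cR_\psi(n,k)=\sup_{m,\,f_1,\ldots,f_m,\,\text{rule}}\ \inf_{\hat\theta}\ \sup_P\ \E|\hat\theta-Pf_T| .
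\end{align}
The estimator is a possibly randomized function of $(X^n,T)$, and may depend on the candidates and the rule. The inner supremum is over all $P$ with $P\psi(|f_i|)\le1$ for every $i$. We define $\cR_{\rm ev}(n,k)$ in the same way, with the $f_i$ restricted to indicators of events and $P$ unrestricted.

For particular rules, much better estimators than the empirical mean are known. The Good--Turing estimator~\cite{Good} treats the rule that selects the set of unseen letters, and leave-one-out estimates treat stable rules~\cite{DW,KR}. Liu, Markovic-Voronov and Taylor~\cite{LMT} rerun the rule on bootstrap samples, assuming asymptotic normality and a smooth selection probability. In the other direction, Gastpar, Nachum, Shafer and Weinberger~\cite{GNSW} gave learning algorithms on large domains whose test error cannot be estimated from the training set. Feldman, Kale, Raman, Talwar and Tewari~\cite{FKRTT} place such questions in a general framework of data-dependent events. To our knowledge, the order of~\eqref{eq.risk} has not been determined.

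We prove upper and lower bounds on~\eqref{eq.risk} with the following features.
\begin{enumerate}
\item For $k\le n$ they agree up to universal constants. With $\psi(x)=x^2$, arbitrary selection costs a factor of order $k^{3/8}$ over the usual error $n^{-1/2}$. With $\psi(x)=x^p$ and $1\le p\le2$, the error has order $(k^{3/4}/n)^{1-1/p}$.
\item For $k>n$ they agree up to a logarithmic factor. The probability of every selected event can be estimated consistently once $n\gg\sqrt k\ln k$, and this is impossible when $n=O(\sqrt k)$. Estimating $P$ itself requires $n\gg k$.
\item The upper bound involves neither $m$ nor the entropy of $T$. It is attained by an explicit estimator that uses the rule as a black box, with $O(k^{1/4})$ calls. The lower bound holds for estimators that know the rule completely.
\end{enumerate}

Section~\ref{sec.prelim} collects standard facts. Section~\ref{sec.main} states, proves and discusses the results. Appendix~\ref{sec.aux} contains three auxiliary lemmas, and Appendix~\ref{sec.classical} proves Lemma~\ref{lem.classical}.

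\section{Preliminaries}\label{sec.prelim}

An Orlicz function here means a convex, strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Put
\[
\omega_\psi(\alpha)=\alpha\,\psi^{-1}(1/\alpha),\qquad 0<\alpha\le1 .
\]
Since $\psi^{-1}$ is concave and increasing, $\omega_\psi$ is nondecreasing and $\omega_\psi(a\alpha)\ge a\,\omega_\psi(\alpha)$ for $0<a\le1$. For $\psi(x)=x^p$ we have $\omega_\psi(\alpha)=\alpha^{1-1/p}$.

We write $D(P\|h)=\sum_xP(x)\ln(P(x)/h(x))$ and $\chi^2(P\|h)=\sum_x(P(x)-h(x))^2/h(x)$. Besides the Efron--Stein inequality and the binomial Chernoff bounds~\cite{BLM}, we use three facts.

\emph{Information projection}~\cite{Csiszar}. Let $\mathcal C$ be a closed convex set of distributions, and let $P\in\mathcal C$ satisfy $D(P\|h)<\infty$. Then $D(\cdot\|h)$ has a unique minimizer $\tilde h$ on $\mathcal C$, and $D(P\|\tilde h)\le D(P\|h)$.

\emph{Negative association}~\cite{JP}. Let $(N_x)$ be multinomial. If the functions $\phi_x\ge0$ are all nondecreasing or all nonincreasing, then $\E\prod_x\phi_x(N_x)\le\prod_x\E\phi_x(N_x)$.

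\emph{The Paley--Zygmund inequality.} If $W\ge0$ and $0<\E W^2<\infty$, then $\PP(W\ge\E W/2)\ge(\E W)^2/(4\E W^2)$.

\section{Main results}\label{sec.main}

Define
\[
\alpha_-=\min\left\{\frac{k^{3/4}}{n},\ \frac{k^{1/4}}{\sqrt n},\ 1\right\},
\qquad
\alpha_+=\min\left\{\left(\frac{\sqrt k}{n}\ln\Big(1+\frac kn\Big)\right)^{1/2},\ 1\right\}.
\]
We have $\alpha_+\le\alpha_-=k^{3/4}/n$ when $k\le n$, and $\alpha_+\le\alpha_-\sqrt{\ln(e+k/n)}$ always.

\begin{theorem}\label{thm.main}
Let $\psi$ be an Orlicz function such that $\psi(x)/x^2$ is nonincreasing. For all $n\ge1$ and $k\ge2$,
\begin{align}\label{eq.main}
c\,\omega_\psi(\alpha_-)\le\cR_\psi(n,k)\le C\,\omega_\psi(\alpha_+).
\end{align}
In particular, $\cR_\psi(n,k)$ has exact order $\omega_\psi(k^{3/4}/n)$ when $k\le n$. Furthermore,
\begin{align}\label{eq.events}
c\,\alpha_-\le\cR_{\rm ev}(n,k)\le C\sqrt{\alpha_+}.
\end{align}
\end{theorem}

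Theorem~\ref{thm.main} follows from the next two statements.

\begin{theorem}\label{thm.upper}
For every $\sigma>0$, every family of candidates and every selection rule, there is an estimator such that
\[
\E|\hat\theta-Pf_T|\le C\sigma\sqrt{\alpha_+}
\]
whenever $Pf_i^2\le\sigma^2$ for all $i$. It calls the rule at most $\lceil k^{1/4}\rceil$ times.
\end{theorem}

\begin{theorem}\label{thm.lower}
For all $n\ge1$ and $k\ge2$ there are a number $\alpha\in[c\alpha_-,1]$, events $U_1,\ldots,U_m$, a deterministic selection rule and a finite set $\mathcal P$ of distributions with the following properties. We have $P(U_i)\le\alpha$ for all $i$ and all $P\in\mathcal P$, and every estimator satisfies
\[
\max_{P\in\mathcal P}\ \PP\big(|\hat\theta-P(U_T)|\ge\alpha/4\big)\ge c .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The bounds~\eqref{eq.events} are immediate from Theorems~\ref{thm.upper} and~\ref{thm.lower}. For the lower bound in~\eqref{eq.main}, take $f_i=\psi^{-1}(1/\alpha)\one_{U_i}$. Then $P\psi(|f_i|)\le1$ on $\mathcal P$, and the risk is at least $c\,\omega_\psi(\alpha)$, which is at least a constant times $\omega_\psi(\alpha_-)$.

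For the upper bound, let $M=\psi^{-1}(1/\alpha_+)$ and $\bar f_i=f_i\one\{|f_i|\le M\}$. The hypothesis on $\psi$ gives $x^2\le\alpha_+M^2\psi(x)$ for $0\le x\le M$. Convexity gives $x\le\alpha_+M\psi(x)$ for $x>M$. Hence
\[
P\bar f_i^2\le\alpha_+M^2,\qquad |Pf_i-P\bar f_i|\le\alpha_+M .
\]
Apply Theorem~\ref{thm.upper} to the $\bar f_i$, with the same rule and $\sigma=M\sqrt{\alpha_+}$. The total error is at most $C\alpha_+M=C\omega_\psi(\alpha_+)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.upper}}

We overwrite a few observations with copies of others, and then restore them in batches. Before each batch is restored we run the rule. The batch is then fresh data for the selected statistic, and we use it to improve an estimate of $P$. The estimate cannot improve indefinitely, so it is already accurate in a typical round.

Three ingredients come from earlier work. That about $n/\sqrt k$ copies can be hidden in a sample is the sample amplification phenomenon of Axelrod, Garg, Sharan and Valiant~\cite{AGSV}. The relative entropy potential is that of multiplicative weights, as used by Hardt and Rothblum~\cite{HR}. The quadratic multiplier is Catoni's~\cite{Catoni}.

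If $\alpha_+=1$, take $\hat\theta=0$. Otherwise $n\ge2$. Put
\[
\Gamma=\ln(1+k/n),\qquad K=\Big\lceil\big(\Gamma n/\sqrt k\big)^{1/2}\Big\rceil,\qquad \delta=\frac1{32K\sqrt k},\qquad b=\lfloor n/2\rfloor\,\delta .
\]
We have $\Gamma n/\sqrt k\ge(\ln2)^2$. For $k\le n$ this follows from $\Gamma\ge(k/n)\ln2$. For $k>n$ it follows from $n/\sqrt k>\Gamma\ge\ln2$, where the first inequality is $\alpha_+<1$. Therefore
\begin{align}\label{eq.params}
\Gamma/K\le\alpha_+,\qquad 1/b\le C\alpha_+ .
\end{align}
Also $K\le\lceil k^{1/4}\rceil$, because $\Gamma\le k/n$.

\paragraph{The estimator.}
Let $n_0=\lceil n/2\rceil$, and let $N_x$ count the letter $x$ among $X_1,\ldots,X_{n_0}$. Set
\[
Q(x)=\frac{N_x}{n_0},\qquad h_0(x)=\frac{N_x+1}{n_0+k}.
\]
For each $i>n_0$, draw independently a substitute $X_i'\sim Q$ and a label $\ell_i\in\{0,\ldots,K\}$, with $\PP(\ell_i=j)=\delta$ for each $j<K$. Let $b_j$ be the number of labels equal to $j$. Draw $R$ uniformly from $\{0,\ldots,K-1\}$. For $j=0,\ldots,R$, do the following.
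\begin{enumerate}
\item Form $Y^{(j)}$ from $X^n$ by replacing $X_i$ with $X_i'$ whenever $i>n_0$ and $j\le\ell_i<R$. If $j<R$, run the rule on $Y^{(j)}$ with a new seed and call the selected function $g_j$. Since $Y^{(R)}=X^n$, set $g_R=f_T$.
\item Let $\tilde h_j$ be the information projection of $h_j$ onto $\{h:hg_j^2\le\sigma^2\}$.
\item If $j<R$, set
\[
\eta_j=\frac1{2\sigma^2}\Big(\frac1{b_j}\sum_{i:\ell_i=j}g_j(X_i)-\tilde h_jg_j\Big)
\]
when $b_j\ge b/2$, and $\eta_j=0$ otherwise. Let $h_{j+1}$ be the distribution proportional to $\tilde h_j\cdot(1+\eta_jg_j+\eta_j^2g_j^2/2)$.
\end{enumerate}
The output is $\hat\theta=\tilde h_Rf_T$. The multiplier in step 3 is positive, and $P$ belongs to each set in step 2. So $D(P\|h_j)$ stays finite and all the projections exist.

\paragraph{A typical round is accurate.}
Consider the same procedure with $R$ set equal to $K$. We call this the \emph{long run}. In the long run let $e_j=Pg_j-\tilde h_jg_j$ for $0\le j<K$, and note that $|e_j|\le2\sigma$.

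The observations with label $j$ are overwritten in $Y^{(0)},\ldots,Y^{(j)}$, and they are not used in earlier updates. Condition on all labels, substitutes and seeds, and on all other observations. Then $g_j$, $h_j$ and $e_j$ are fixed, while the observations with label $j$ are i.i.d.\ from $P$. By the projection property and Lemma~\ref{lem.step},
\[
D(P\|h_j)-D(P\|h_{j+1})\ge\eta_je_j-\eta_j^2\sigma^2 .
\]
If $b_j<b/2$, the right side is zero. Otherwise $2\sigma^2\eta_j$ has conditional mean $e_j$ and variance at most $2\sigma^2/b$, so the right side has conditional mean at least $e_j^2/(4\sigma^2)-1/(2b)$.

The binomial bound $\E[1/(N_x+1)]\le1/((n_0+1)P(x))$ and Jensen's inequality give
\[
\E D(P\|h_0)\le\ln\E\sum_x\frac{P(x)^2}{h_0(x)}\le\ln\frac{n_0+k}{n_0+1}\le2\Gamma .
\]
Summing the decrements, we get $\sum_j\E[e_j^2\one\{b_j\ge b/2\}]\le\sigma^2(8\Gamma+2K/b)$. Chebyshev's inequality gives $\PP(b_j<b/2)\le4/b$. Together with~\eqref{eq.params}, this yields
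\begin{align}\label{eq.average}
\frac1K\sum_{j=0}^{K-1}\E e_j^2\le\sigma^2\Big(\frac{8\Gamma}{K}+\frac{18}{b}\Big)\le C\sigma^2\alpha_+ .
\end{align}

\paragraph{The real sample resembles a typical round.}
Fix $r<K$. Let $\Omega_r$ consist of $X_1,\ldots,X_{n_0}$, the truncated labels $\min\{\ell_i,r\}$, the pairs $(X_i,X_i')$ with $\ell_i<r$, and the seeds used in rounds $0,\ldots,r$. Let $I=\{i>n_0:\ell_i\ge r\}$. In the long run,
\[
e_r=\Phi_r\big(\Omega_r,(Y_i^{(r)})_{i\in I}\big)
\]
for a fixed function $\Phi_r$. Given $R=r$, the error $Pf_T-\hat\theta$ of the actual estimator is $\Phi_r(\Omega_r,(X_i)_{i\in I})$, with the same function and the same law of $\Omega_r$.

Given $\Omega_r$, the variables $(X_i)_{i\in I}$ are i.i.d.\ from $P$. The variables $(Y_i^{(r)})_{i\in I}$ of the long run are i.i.d.\ from
\[
P_t=(1-t)P+tQ,\qquad t=\frac{(K-r)\delta}{1-r\delta}\le K\delta=\frac1{32\sqrt k}.
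\]
The likelihood ratio of the first law with respect to the second has conditional second moment $(1+\chi^2(P\|P_t))^{|I|}$, and $|I|\le n_0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem.copies},
\[
\E\big[|\hat\theta-Pf_T|\,\big|\,R=r\big]\le\Big(\E\big(1+\chi^2(P\|P_t)\big)^{n_0}\Big)^{1/2}(\E e_r^2)^{1/2}\le C(\E e_r^2)^{1/2}.
\]
Averaging over $r$ and using~\eqref{eq.average} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm.lower}}

We use distributions that all give the same likelihood to any sample they are consistent with. The posterior is then uniform on the consistent distributions, as in the examples of~\cite{GNSW} based on linear functions. The difficulty on a small alphabet is that the number of distinct observed letters fluctuates, so a family tuned to one value of this number is rarely ambiguous. We arrange the distributions in a random tree code in which every typical value makes some level ambiguous. The rule selects an event from that level.

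For $k\le1600$, take $\alpha=1/(2n)$, the single event $\{2\}$, and the two distributions on $\{1,2\}$ that give it mass $0$ and $\alpha$. Their $n$-fold products are at total variation distance at most $1/2$, which proves the claim. For larger alphabets we change notation and use the letters $0,1,\ldots,k$ with $k\ge1600$. This affects only the constants.

\paragraph{Parameters.}
Put
\[
\rho=\min\Big\{1,\frac k{8n}\Big\},\quad w=\frac{n\rho}{\sqrt k},\quad L=\big\lceil20\sqrt{1+w}\,\big\rceil,\quad J=\Big\lfloor\frac L{16}\Big\rfloor,\quad\lambda=\Big\lfloor\frac kL\Big\rfloor,
\]
and let $s=k-J\lambda$ and $\alpha=\rho\lambda/s$. Since $w\le\sqrt k/8$ and $k\ge1600$, we have $L^2\le441(1+w)\le2k$. It follows that
\begin{align}\label{eq.sizes}
\frac k{2L}\le\lambda\le\frac kL,\qquad J\lambda\le\frac k{16},\qquad 12(1+w)\le JL\le\frac k8 .
\end{align}
Moreover $\alpha\ge\rho/(2L)\ge c\alpha_-$, as one checks separately for $k\le8n$ and $k>8n$.

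Each distribution in $\mathcal P$ will give mass $1-\rho$ to the letter $0$ and mass $\rho/s$ to each of $s$ other letters. The events are all $\lambda$-subsets of $\{1,\ldots,k\}$, so each has probability at most $\alpha$.

Let $S$ be the set of nonzero letters in the sample. The law of $|S|$ is the same under all these distributions, and $\E|S|\le n\rho\le k/8$. Given the other observations, $X_i$ adds either $0$ or $1$ to $|S|$. It adds $1$ with probability at most $\rho$, and if $\rho=1$ it adds $0$ with probability at most $n/s$. The Efron--Stein inequality bounds the variance of $|S|$ by $n\rho=8w^2$ if $\rho<1$, and by $n^2/s\le2w^2$ if $\rho=1$. Define
\[
d_0=\max\{-1,\lfloor\E|S|-6w\rfloor-1\},\qquad d_j=d_0+jL\quad(1\le j\le J).
\]
By~\eqref{eq.sizes} and Chebyshev's inequality,
\begin{align}\label{eq.window}
d_J\le k/4,\qquad \PP(d_0<|S|\le d_J)\ge3/4 .
\end{align}

\paragraph{The tree and the rule.}
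Let $k_j=k-j\lambda$, and for $1\le j\le J$ put
\[
\pi_j(d)=\binom{k_{j-1}-d}{\lambda}\Big/\binom{k_{j-1}}{\lambda},\qquad M_j=1+\lceil1/\pi_j(d_j)\rceil .
\]
Build a tree of depth $J$ in which each node at level $j-1$ has $M_j$ children. Each node $v$ other than the root \emph{removes} a set $U_v$. This set is a uniformly random $\lambda$-subset of the nonzero letters not removed by the ancestors of $v$, drawn independently given the ancestors' sets. A leaf $z$ defines the distribution $P_z$ that gives mass $1-\rho$ to $0$ and mass $\rho/s$ to each nonzero letter not removed along the path to $z$. Let $\mathcal P$ consist of these distributions, and give the leaves the uniform prior.

Say that a node \emph{survives} if no set removed along its path meets $S$. Fix also a uniformly random ordering of the nodes, independent of the sets. If $d_{j_*-1}<|S|\le d_{j_*}$ for some $1\le j_*\le J$, the rule takes the first surviving node $v$ at level $j_*$ and selects $U_v$. If there is no such level or node, it selects a fixed event.

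For a given tree and ordering the rule is deterministic. It suffices to show that the Bayes probability of an error of at least $\alpha/4$, averaged over the tree and the ordering, is at least $c$.

\paragraph{The surviving nodes.}
Fix a sample with $d=|S|\in(d_{j_*-1},d_{j_*}]$. In the rest of the proof, probabilities refer to the tree and the ordering. The surviving nodes form a branching process. A survivor at level $j-1$ has a $\mathrm{Binomial}(M_j,\pi_j(d))$ number of surviving children, with mean $\nu_j=M_j\pi_j(d)$.

For $0\le y<d_J$ we have $\pi_j(y+1)/\pi_j(y)=1-\lambda/(k_{j-1}-y)$ and $k/2\le k_{j-1}-y\le k$. Since $L\ge20$,
\[
\frac1{2L}\le\ln\frac{\pi_j(y)}{\pi_j(y+1)}\le\frac3L .
\]
Together with $1\le M_j\pi_j(d_j)\le3$, this gives
\begin{align}\label{eq.means}
\nu_j\le3e^3e^{-(j_*-j)/2}\quad(j\le j_*),\qquad \nu_j\ge e^{(j-j_*)/2}\quad(j\ge j_*).
\end{align}
Write $\mu_-=\prod_{j\le j_*}\nu_j$ and $\mu_+=\prod_{j>j_*}\nu_j$.

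Let $N$ be the number of survivors at level $j_*$, and let $N'$ be the number of these that have a surviving sibling. Then $\E N=\mu_-$. Since $(M_{j_*}-1)\pi_{j_*}(d)\ge1$, we have $\E N'\ge(1-e^{-1})\mu_-$. By Lemma~\ref{lem.branching} and~\eqref{eq.means},
\[
\E N^2\le\mu_-\sum_{i=0}^{j_*}\prod_{j=i+1}^{j_*}\nu_j\le\mu_-\sum_{r\ge0}(3e^3)^re^{-r(r-1)/4}=C\mu_- .
\]
Let $\mathcal E$ be the event that the selected node $v$ exists and has a surviving sibling. The node $v$ is uniform among the survivors, so the Cauchy--Schwarz inequality gives
\begin{align}\label{eq.sibling}
\PP(\mathcal E)=\E\Big[\frac{N'}N\one\{N>0\}\Big]\ge\frac{(\E N')^2}{\E[NN']}\ge\frac{(\E N')^2}{\E N^2}\ge c\mu_- .
\end{align}

\paragraph{Two groups of leaves.}
On $\mathcal E$, let $v'$ be the first surviving sibling of $v$. Let $\mu_+W$ be the number of surviving leaves in the subtree of $v$. All of them have $P_z(U_v)=0$. Let $\mu_+W'$ be the number of surviving leaves $z$ in the subtree of $v'$ with $P_z(U_v)\ge\alpha/2$.

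Condition on the ordering, on which nodes survive down to level $j_*$, and on the sets along the path to $v$. Then $W$ and $W'$ are independent, and $\E W=1$. Lemma~\ref{lem.branching} and~\eqref{eq.means} bound both second moments by
\[
\sum_{r\ge0}e^{-r(r+1)/4}\le2 .
\]

We claim that $\E W'\ge3/4$. Consider the pool of nonzero letters that are neither in $S$ nor removed by the common ancestors of $v$ and $v'$. It contains $U_v$ and has at least $k/2$ elements. Given that a particular leaf $z$ in the subtree of $v'$ survives, the letters removed on its path at levels $j_*,\ldots,J$ form a uniformly random subset of the pool, of size at most $k/16$. Each letter of $U_v$ is thus removed with probability at most $1/8$. By Markov's inequality, at least half of $U_v$ remains with probability at least $3/4$. In that case $P_z(U_v)\ge\alpha/2$, which proves the claim.

By the Paley--Zygmund inequality, each of $W$ and $W'$ is at least $3/8$ with conditional probability at least $9/128$. Removing the conditioning and using~\eqref{eq.sibling},
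\begin{align}\label{eq.groups}
\E\big[\one_{\mathcal E}\min\{W,W'\}\big]\ge c\mu_- .
\end{align}

\paragraph{The Bayes error.}
If the fixed sample $x^n$ has $a$ nonzero entries, its probability under $P_z$ is $\Lambda=(1-\rho)^{n-a}(\rho/s)^a$ when $z$ survives, and zero otherwise. Its probability averaged over the leaf and the tree is therefore
\[
\bar P(x^n)=\frac{\Lambda\,\mu_-\mu_+}{M_1\cdots M_J}.
\]
On $\mathcal E$, any real number is at distance at least $\alpha/4$ from $P_z(U_v)$ for all leaves in one of the two groups. So, for every tree and ordering, the sample $x^n$ contributes at least
\[
\frac{\Lambda\,\mu_+}{M_1\cdots M_J}\,\one_{\mathcal E}\min\{W,W'\}
\]
to the Bayes error probability of any estimator. By~\eqref{eq.groups}, the mean of this contribution is at least $c\bar P(x^n)$. Summing over samples and using~\eqref{eq.window} completes the proof. \qed

\subsection{Discussions}

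\paragraph{The exponent.}
The two proofs balance the same quantities. The sample size is effectively uncertain by $n/\sqrt k$ observations. An uncertainty about an event of probability $\alpha$ persists for about $1/\alpha$ observations, and resolving it lowers the relative entropy by about $\alpha$. For $k\le n$, the available relative entropy is about $k/n$. Such uncertainties can therefore fill the whole window when $(k/n)\alpha^{-2}\approx n/\sqrt k$, that is, when $\alpha\approx k^{3/4}/n$.

\paragraph{Test error.}
Let the observations be feature--label pairs with $k$ possible values, and let $f_T\in[0,1]$ be the loss of the predictor returned by a learning algorithm. By Theorem~\ref{thm.upper}, its test error can be estimated from the training set alone once $n\gg\sqrt k\ln k$. This holds even if the algorithm memorizes the training set. For a converse, let all labels be zero and let the algorithm return the classifier $\one_{U_T}$ from Theorem~\ref{thm.lower}. Its test error cannot be estimated consistently when $n=O(\sqrt k)$.

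\paragraph{The logarithm.}
The factor $\ln(1+k/n)$ enters only through $\E D(P\|h_0)$. If $\max_xP(x)\le2/k$, we may take $h_0$ uniform and $\Gamma=\ln2$, and the proof gives the error $C\sigma(\sqrt k/n)^{1/4}$. For $k>\max\{8n,1600\}$, the distributions in Theorem~\ref{thm.lower} satisfy this restriction. In that range the two bounds in~\eqref{eq.main} thus match up to constants on this class. In particular, as $k\to\infty$, all selected events are consistently estimable on this class if and only if $n/\sqrt k\to\infty$.

\paragraph{What remains open.}
We do not know whether the logarithm is needed for unrestricted $P$ when $k\gg n$. The lower bound in~\eqref{eq.main} holds for every Orlicz function, but we have matched it only for functions of at most quadratic growth. For events, \eqref{eq.events} locates the threshold for consistency up to a logarithm, and leaves a gap in the rate. We have not optimized the constants, which are large.

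\appendix
\section{Auxiliary lemmas}\label{sec.aux}

\begin{lemma}\label{lem.step}
Suppose $Pg^2\le\sigma^2$, $hg^2\le\sigma^2$ and $D(P\|h)<\infty$. For $\eta\in\mathbb R$, let $h'$ be the distribution proportional to $h\cdot(1+\eta g+\eta^2g^2/2)$. Then
\[
D(P\|h)-D(P\|h')\ge\eta(Pg-hg)-\eta^2\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $u(y)=1+y+y^2/2>0$. Since $u(y)u(-y)=1+y^4/4\ge1$, we have $\ln u(y)\ge-\ln u(-y)\ge y-y^2/2$. Hence
\[
D(P\|h)-D(P\|h')=P[\ln u(\eta g)]-\ln h[u(\eta g)]\ge\eta Pg-\tfrac12\eta^2Pg^2-\eta hg-\tfrac12\eta^2hg^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem.copies}
Let $Q$ be the empirical distribution of $n_0$ i.i.d.\ observations from a distribution $P$ on $k$ letters. Let $0<t\le1/(32\sqrt k)$ and $P_t=(1-t)P+tQ$. Then $\E(1+\chi^2(P\|P_t))^{n_0}\le C$.
\end{lemma}

\begin{proof}
Discard the letters of probability zero. Put $N_x=n_0Q(x)$, $\mu_x=n_0P(x)$ and
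\[
\phi_x(y)=\frac{4t^2(y-\mu_x)^2}{\mu_x+ty}.
\]
Since $P_t\ge(P+tQ)/2$, we have $n_0\chi^2(P\|P_t)\le\frac12\sum_x\phi_x(N_x)$. Each $\phi_x$ is convex and nonnegative on $[0,\infty)$ and vanishes at $\mu_x$. Split it into its nonincreasing part on $y\le\mu_x$ and its nondecreasing part on $y\ge\mu_x$. The Cauchy--Schwarz inequality, followed by negative association for each part, gives
\[
\E\big(1+\chi^2(P\|P_t)\big)^{n_0}\le\E\exp\Big(\tfrac12\sum_x\phi_x(N_x)\Big)\le\prod_x\E e^{\phi_x(N_x)} .
\]
Because $kt^2\le1$, it suffices to bound each factor by $1+Ct^2$.

Drop the subscript and put $V=(N-\mu)^2/(N+\mu)$. Then $\phi(N)\le4t^2(N-\mu)^2/\mu$ and $\phi(N)\le4tV\le V/8$. From $e^y\le1+ye^y$ we get
\[
\E e^{\phi(N)}\le1+4t^2\,\E\Big[\frac{(N-\mu)^2}\mu e^{V/8}\Big].
\]
Suppose $\mu\ge1$. The Chernoff bounds give $\PP(V\ge y)\le2e^{-y/2}$, so $\E e^{V/4}\le3$. Also $\E(N-\mu)^4\le\mu+3\mu^2\le4\mu^2$. By the Cauchy--Schwarz inequality, the expectation on the right is at most $2\sqrt3$.

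Suppose $\mu<1$. Then $V\le\max\{N,1\}$ and $\PP(N=y)\le\mu^y/y!$. The expectation on the right is at most $e^{1/8}+\sum_{y\ge1}y^2e^{y/8}/y!$, which is finite.
\end{proof}

\begin{lemma}\label{lem.branching}
Consider a branching process with generation sizes $G_0=1,G_1,G_2,\ldots$. Suppose the offspring law of generation $j-1$ has mean $\nu_j>0$ and variance at most $\nu_j$. With $\mu_0=1$ and $\mu_j=\nu_1\cdots\nu_j$,
\[
\E G_r^2\le\mu_r^2\sum_{j=0}^r\frac1{\mu_j}.
\]
\end{lemma}

\begin{proof}
We have $\E[G_j^2\mid G_{j-1}]\le\nu_j^2G_{j-1}^2+\nu_jG_{j-1}$. Hence $\E G_j^2/\mu_j^2\le\E G_{j-1}^2/\mu_{j-1}^2+1/\mu_j$. Sum over $j$.
\end{proof}

\section{Proof of the classical bounds}\label{sec.classical}

\subsection{Proof of Lemma~\ref{lem.classical}}

Let $P_n$ be the empirical distribution. The Cauchy--Schwarz inequality gives $|Z_T|^2\le\chi^2(P_n\|P)$, and $\E\chi^2(P_n\|P)\le(k-1)/n$. This proves the first claim.

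For the second, Jensen's inequality lets us assume that $\hat\theta$ is deterministic. For a distribution $h$, put
\[
\Delta(h)=\max_U|\hat\theta(X^n,U)-h(U)|,
\]
and let $\hat P$ minimize $\Delta$. The total variation distance between $\hat P$ and $P$ is at most $2\Delta(P)$. The minimax risk of estimating $P$ in total variation has order $\min\{1,\sqrt{k/n}\}$; see~\cite{HJW}. Hence $\E\Delta(P)\ge c\min\{1,\sqrt{k/n}\}$ for some $P$. For this $P$, take the rule that selects an event attaining the maximum in $\Delta(P)$. \qed

\end{document}
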